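# Fairness Capacity under Shifts in Unknown Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal methods keep a classifier fair under distribution shift by deleting the features whose mechanisms will change. We ask what is possible when any $k$ of the features may change, arbitrarily and differently for each group, and nobody knows which. For features that are independent given the outcome and the group, we show that the answer is governed by one number $K$, which we call the fairness capacity. For $k<K$, an explicit classifier satisfies equalized odds exactly in every target domain, with error at most about $\exp(-(K-k)^{3/2}/(3\sqrt K))$. Once $k$ exceeds $K$ by a large multiple of $\sqrt K$, every exactly fair classifier is close to a coin flip. The capacity lies between half the sum and the sum of the features' squared Hellinger distances, and equals the sum when no feature is very strong. Accuracy alone is instead governed by total variation, and can survive far more shifts. For weak binary tests, we show that $K$ also determines the smallest fairness violation attainable beyond capacity.

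## 1 Introduction

A diagnostic model that moves to a new hospital meets new instruments and new testing habits. These changes may affect one group of patients more than another, so a model that was fair in training need not stay fair.

Singh, Singh, Mhasawade and Chunara [1] address this by marking the anticipated shifts in a causal graph and selecting features that the shifts cannot reach. In their kidney injury case study, the context variable points into the block of laboratory tests. Their remedy is to delete the one test, blood urea nitrogen, that is known to shift.

Suppose instead that the modeller expects a few tests to shift but cannot name them. Every test is then suspect, and feature selection must delete them all. Yet the tests are redundant evidence about the same outcome. We ask whether this redundancy can protect fairness, as it protects a message in an error-correcting code.

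**Our contributions.** We define the fairness capacity $K$ of a set of features and relate it to Hellinger distance (Proposition 2). Our main result is that $K$ is a sharp threshold for the number of unknown shifts that exact equalized odds can survive (Theorem 1). The bounds are non-asymptotic and do not involve the number of features, which may be discrete or continuous and need not be identically distributed. The threshold is reached by an additive logistic model with an occasional random correction (Algorithm 1), using no target data. Finally, for weak binary tests, we show that $K$ is the exponent of the best approximate guarantee beyond capacity (Theorem 2).

## 2 Related work

**Fairness and domain adaptation.** The conditions for transferring equalized odds [2] in [1] and in Schrouff et al. [3] require the classifier's inputs to have an invariant law given the outcome and the group. The group-conditional prior shift of Asiaee and Aryan [4] also has this property, and corresponds to $k=0$ below. Chen et al. [5] bound the violation in terms of the size of the shift. Kichutkin and Marx [6] characterize the shifts that preserve path-specific fairness of linear predictors. Lechner et al. [7] prove impossibility results for fair representations under unrestricted shifts. We know of no earlier exact guarantee, or threshold, for arbitrarily large shifts at unknown locations.

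**Sparse shifts and robust tests.** The hypothesis that few mechanisms change is discussed in [8]. Our target domains resemble the sparse joint shifts of [9], where performance is estimated from unlabelled target data. Robust testing, beginning with Huber [10], keeps error rates *small* under contamination. Fairness will require them to be *constant*.

**Resilient functions.** A function whose mean is unchanged by fixing any $k$ inputs is called correlation immune [11]. Dachman-Soled et al. [12] study bounded functions of this kind under one product distribution. We need one function that is immune under two distributions and also separates them. Appendix E uses duality and hypercontractivity in the manner of [12]. Our use of complex analysis has precedents in similar tests [13], population recovery [14], and polynomials with a prescribed zero [15].

## 3 Problem setup

Let $A\in\{0,1\}$ be the sensitive attribute and $Y\in\{0,1\}$ the outcome. The features $X_1,\dots,X_n$ take values in arbitrary measurable spaces, so one feature may be a whole panel of dependent measurements. The causal graph has edges $A\to Y$, $A\to X_i$ and $Y\to X_i$. Thus, in the source domain, the features are independent given $Y=y$ and $A=a$, with laws $\mu^a_{iy}$. We treat these laws as known.

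The context variable points into $A$, into $Y$, and into an unknown set of at most $k\le n$ features. Let $\mathcal P_k$ be the resulting set of target distributions. In each of them:

- the law of $(A,Y)$ is arbitrary, with all four cells of positive probability;
- at most $k$ features have their laws $\mu^a_{iy}$ replaced by arbitrary laws, which may depend on $y$ and $a$.

### 3.1 Fair classifier

A classifier predicts $\hat Y=1$ with probability $f(\mathbf X,A)\in[0,1]$. As in [1], it may use $A$. Its rates and its violation of equalized odds are
$$R_{ya}(f,P)=\mathbb E_P[f\mid Y=y,A=a],\qquad G(f,P)=\max_y|R_{y0}(f,P)-R_{y1}(f,P)|.$$

**Definition 1.** A classifier is *$k$-fair* if $G(f,P)=0$ for all $P\in\mathcal P_k$.

**Lemma 1.** If $G(f,P)\le\epsilon$ for all $P\in\mathcal P_k$, then each rate $R_{ya}(f,P)$ is within $2\epsilon$ of its source value. In particular, $f$ is $k$-fair if and only if there are constants $c_0,c_1$ with $R_{ya}(f,P)=c_y$ for all $y$, $a$ and $P\in\mathcal P_k$.

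*Proof.* Give group $a$ the mechanisms of $P$ and the other group its source mechanisms. This target is in $\mathcal P_k$, so $R_{ya}(f,P)$ is within $\epsilon$ of the other group's source rate. So is the source rate of group $a$. ∎

We study the minimax fair error
$$\mathcal E_k=\inf_{f\ k\text{-fair}}\ \sup_{P\in\mathcal P_k}P(\hat Y\ne Y)=\inf_{f\ k\text{-fair}}\max(c_0,1-c_1).$$
A coin flip gives $\mathcal E_k\le 1/2$. Our question is: **how large can $k$ be before fairness forces a coin flip?**

### 3.2 An illustrative example

Take three binary tests, each with sensitivity and specificity $0.9$ in both groups, and let $k=1$. Majority vote is fair in the source, where its error is $2.8\%$. If one test sticks at positive for one group and at negative for the other, the true positive rates become $0.99$ and $0.81$.

Now consider the following rule.

| Positive tests | 0 | 1 | 2 | 3 |
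|---|---|---|---|---|
| Probability that $\hat Y=1$ | $9/41$ | $0$ | $1$ | $32/41$ |

Its true positive rate is the same whether the shifted test reads positive or negative:
$$0.81\cdot\tfrac{32}{41}+0.18=0.81+0.01\cdot\tfrac9{41}=\tfrac{333}{410}.$$
By symmetry, both error rates equal $77/410\approx18.8\%$ in every group and every target. The example generalizes as follows. Remaining proofs are in the appendices.

**Proposition 1.** A $k$-fair classifier with $c_1>c_0$ exists if and only if each group $a$ has at least $2k+1$ features with $\mu^a_{i0}\neq\mu^a_{i1}$.

This count does not say whether the advantage $c_1-c_0$ is large enough to be useful. For that we need to weigh the features.

## 4 Fairness capacity

Fix a group and drop its superscript. Call a bounded measurable function $s\ge0$ a *witness* for a law $\mu$ if
$$\mathbb E_\mu\frac1{1+s}\le\frac12,\qquad\text{equivalently}\qquad \mathbb E_\mu\frac{1-s}{1+s}\le0 .$$
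The constant $1$ is a witness. By Jensen's inequality, every witness has $\mathbb E_\mu s\ge1$. An informative feature admits witnesses for the two classes that are large in different places.

**Definition 2.** For weights $\lambda_0,\lambda_1\ge0$ with sum $1$, let
$$\kappa_i(\lambda)=1-\inf_{s_0,s_1}\ \sup_x\,\big[\lambda_0s_0(x)+\lambda_1s_1(x)\big],$$
where $s_y$ ranges over the witnesses for $\mu_{iy}$. The capacity of the group is $K_a=\sup_\lambda\sum_i\kappa_i(\lambda)$. The *fairness capacity* is $K=\min_aK_a$.

The two observations above give $0\le\kappa_i(\lambda)\le\min(\lambda_0,\lambda_1)$. Write $H_i^2=1-\int\sqrt{d\mu_{i0}\,d\mu_{i1}}$ for the squared Hellinger distance.

**Proposition 2.** In each group,
$$\tfrac12\sum_iH_i^2\le K_a\le\sum_iH_i^2 .$$
If all likelihood ratios $d\mu_{i1}/d\mu_{i0}$ lie in $[1/5,5]$, then $K_a=\sum_iH_i^2$.

Noiseless features attain the lower bound, with $K_a=n/2$.

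## 5 Fair domain adaptation with unknown shift locations

### 5.1 The sharp threshold

**Theorem 1 (Capacity).**

**(a)** Let $k<K$ and $\exp\!\big(-\frac{(K-k)^{3/2}}{3\sqrt K}\big)<\delta<1$. Then Algorithm 1 has false positive and false negative rates exactly $\delta/2$, in both groups and under every $P\in\mathcal P_k$. Hence
$$\mathcal E_k\le\frac12\exp\!\Big(-\frac{(K-k)^{3/2}}{3\sqrt K}\Big).$$

**(b)** Let $k\ge K$ and $\beta_k=\exp\!\big(-\frac{(k+1-K)^2}{4(k+1)}\big)$. Then every $k$-fair classifier has $|c_1-c_0|\le2\beta_k$. Hence $\mathcal E_k\ge\frac12-\beta_k$.

For large $K$, the minimax fair error therefore rises from nearly $0$ to nearly $1/2$ within a window of width $O(\sqrt K)$ around $k=K$.

*Proof sketch.* Both parts use a zero of high order of an analytic function.

For (a), we write the error of a logistic rule as an average of products of one-feature functions. We deform each factor analytically until its source mean is zero. At least $n-k$ features are unshifted, so the target mean of the product has a zero of order $n-k$, wherever the shifts are. This lets us reproduce the target error by a uniformly small function, which we then subtract.

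For (b), we find one distribution $\nu$ joined to each class by an analytic family of complex product measures. Along each family, fairness makes the integral of $f-c_y$ vanish to order $k+1$. This forces $\int f\,d\nu$ to be close to both $c_0$ and $c_1$. ∎

### 5.2 Comparison with accuracy

Suppose all features are binary tests with sensitivity and specificity $(1+\Delta)/2$ in both groups, where $\Delta\le1/2$. Here $\Delta$ is the total variation distance between the classes for one test. Let $n\to\infty$ with $k/n\to\pi$.

By the law of large numbers, majority vote has vanishing error in all targets if $\pi<(1-\pi)\Delta$, that is, if $\pi<\Delta/(1+\Delta)$. By Theorem 1 and Proposition 2, the threshold for exact fairness is
$$\pi=1-\sqrt{1-\Delta^2}\approx\Delta^2/2 .$$
With tests that are $60\%$ accurate, accuracy survives shifts in any fraction below $1/6$, while exact fairness survives only about $2.02\%$.

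### 5.3 Proposed algorithm

The algorithm is run separately for each group. Appendix C constructs two ingredients from the witnesses.

The first is an additive logistic rule, which predicts $y$ with probability $h_y(\mathbf x)$.

The second acts on *unit products*. These are functions $\Phi(\mathbf x)=\prod_i\phi_i(x_i)$ with complex factors satisfying $|\phi_i|\le1$, stored by their factors. We construct random maps $\mathsf S_0,\mathsf S_1$ from unit products to unit products such that
$$\int h_{1-y}\,\Phi\,dQ=\frac\delta2\;\mathbb E\int\mathsf S_y\Phi\,dQ \tag{1}$$
for every law $Q$ that the features of class $y$ can have in a target. The maps do not depend on $Q$.

> **Algorithm 1: Exactly fair prediction at $\mathbf x$**
>
> 1. Draw $\tilde Y$ from the logistic rule. With probability $1-\delta$, return $\tilde Y$.
> 2. Otherwise set $\Phi\leftarrow1$. Toss a coin with heads probability $\delta$ until it shows tails. After each head, draw $y\in\{0,1\}$ uniformly and set $\Phi\leftarrow\mathsf S_y\Phi$.
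> 3. Set $\Phi\leftarrow\mathsf S_{\tilde Y}\Phi$. Return $\tilde Y$ with probability $(1+\operatorname{Re}\Phi(\mathbf x))/2$, and $1-\tilde Y$ otherwise.

The expected number of calls to the maps is $\delta/(1-\delta)$. For finite feature spaces, each call takes a number of operations linear in the sum of their sizes. Under the likelihood ratio condition of Proposition 2, optimal witnesses are given in closed form by (2) in Appendix B.

### 5.4 Extension to approximate fairness

The constraint in [1] allows a slack $\epsilon$. For the binary tests of Section 5.2, let $\epsilon_k^*$ be the infimum of $\sup_{P\in\mathcal P_k}G(f,P)$ over classifiers whose false positive and false negative rates in the source are at most $1/4$ in both groups.

**Theorem 2 (Violation beyond capacity).** There is an absolute constant $M$ such that, whenever $K\ge M$ and $4K\le k\le n\Delta/M$,
$$\Big(\frac{k}{Mn\Delta}\Big)^{K+6\sqrt K}\le\epsilon^*_k\le\Big(\frac{Mk}{n\Delta}\Big)^{K-2K^{1/3}} .$$

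Between the fairness and accuracy thresholds, the unavoidable violation thus follows a power law in $k$ with exponent $(1+o(1))K$.

## 6 Limitations and discussion

**Dependence among features.** The theorems assume conditional independence. An observed, finite-valued common cause $Z$, such as comorbidity status, can be included if the law of $(A,Z,Y)$ may shift freely. Concentrating each group on one value of $Z$ in the proof of Lemma 1 shows that fairness then forces equal rates in all strata $(a,z)$. Theorem 1 holds with $K$ the minimum over strata. Hidden confounding between features is not covered.

**Exactness.** A classifier whose error rates are at most $\epsilon$ in every target has violation at most $\epsilon$. The gap in Section 5.2 therefore concerns strict tolerances, and Theorem 2 says how strict. Exactness also relies on knowing the source laws. With estimated laws, each rate in Theorem 1(a) is off by at most the total variation distance between the true and estimated class-conditional laws.

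**Monotonicity.** The rule in Section 3.2 trusts three positive tests less than two. Some such behaviour is unavoidable for noisy binary tests. If $f$ is monotone in $x_i$ and fixing $x_i$ does not change its mean, then $f$ ignores $x_i$ (compare [12]). Non-monotone or randomized decisions may be unacceptable in some applications.

## 7 Conclusion and future work

Equalized odds can be guaranteed without knowing which features will shift, and the fairness capacity measures how many shifts the guarantee can absorb. Open questions include the exact width of the transition, the optimal error exponent below capacity, and the capacity of graphs with edges between features.

## A Proposition 1: Counting informative features

Throughout the appendices we work in one group. Let $\mathcal Q_y^k$ be the set of product laws that differ from $\bigotimes_i\mu_{iy}$ in at most $k$ factors. By Lemma 1, $k$-fairness means that $\int f\,dQ=c_y$ for all $Q\in\mathcal Q_y^k$, with the same $c_y$ in both groups.

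*Proof of Proposition 1.* Suppose at most $2k$ features are informative. Split them into sets $I_0,I_1$ of size at most $k$. The product law with factors $\mu_{i1}$ on $I_0$ and $\mu_{i0}$ elsewhere lies in $\mathcal Q_0^k\cap\mathcal Q_1^k$. Hence $c_0=c_1$.

Conversely, take $2k+1$ informative features and bounded functions $\xi_i$ with $\int\xi_i\,d\mu_{iy}=2y-1$. Let $\mathrm{Maj}$ be the multilinear extension of majority on $\{-1,1\}^{2k+1}$. It equals $2y-1$ whenever $k+1$ of its arguments do, whatever real values the others take. For $Q\in\mathcal Q^k_y$, independence gives
$$\int\mathrm{Maj}(\xi)\,dQ=\mathrm{Maj}\Big(\int\xi\,dQ\Big)=2y-1.$$
Take $f=\frac12+\eta\,\mathrm{Maj}(\xi)$, with the same small $\eta>0$ in both groups. ∎

## B Proposition 2: Hellinger bounds

*Proof of Proposition 2.* Fix a feature and drop its index. Let $\omega=(\mu_0+\mu_1)/2$, and choose densities $p_y=d\mu_y/d\omega$ with $p_0+p_1=2$. Put $\rho=\int\sqrt{p_0p_1}\,d\omega=1-H^2$.

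*Upper bound.* The function $q=(\sqrt{p_0}+\sqrt{p_1})^2/(2+2\rho)$ is a probability density. For any witness $s$ for $\mu_y$, Cauchy–Schwarz gives
$$\frac{1+\rho}2=\Big(\int\sqrt{qp_y}\,d\omega\Big)^2\le\frac12\int(1+s)\,q\,d\omega .$$
So $\int sq\,d\omega\ge\rho$ for witnesses of either class, and $\kappa(\lambda)\le1-\rho$.

*Lower bound.* Put
$$s_y=2(1+\rho)\frac{\sqrt{p_y}}{\sqrt{p_0}+\sqrt{p_1}}-1. \tag{2}$$
Then $s_y\ge-1$, $\mathbb E_{\mu_y}(1+s_y)^{-1}=\frac12$, and $(s_0+s_1)/2=\rho$. By convexity of $s\mapsto(1+s)^{-1}$, the nonnegative functions $(1+s_y)/2$ are witnesses. Their average is $1-H^2/2$, so $\kappa(\frac12,\frac12)\ge H^2/2$.

*Equality.* If the likelihood ratio lies in $[1/5,5]$, then $\sqrt{p_0p_1}\ge\sqrt5/3$. Hence $2(1+\rho)>1+\sqrt5$, which gives $s_y\ge0$. The functions (2) are then witnesses themselves, and $\kappa(\frac12,\frac12)=H^2$.

Summing over the features proves all three claims. ∎

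## C Theorem 1(a): Reaching capacity

For $0<r<1$, let $B_r(w)=(r-w)/(1-rw)$. This function has modulus $1$ on the unit circle, vanishes at $r$, and equals $r$ at $0$.

### C.1 Two lemmas

**Lemma 2.** Let $0<\alpha\le t$, $\gamma=(1+4t^2/3)^{-1}$ and $r=e^{-2\alpha}$. Let $s$ be a witness for $\mu$ with $\alpha s\le t$. Then $z=\exp(-2\alpha[1+\gamma(s-1)])$ satisfies
$$\sup z<1,\qquad \mathbb E_\mu\frac{z-r}{1-rz}\le0. \tag{3}$$

*Proof.* First, $z\le e^{-2\alpha(1-\gamma)}<1$. For the second claim it suffices to prove the pointwise bound
$$\frac{z-r}{1-rz}\le\frac{2\alpha\gamma}{\sinh2\alpha}\cdot\frac{1-s}{1+s}.$$
Put $u=\alpha\gamma(s-1)$, so that $-\alpha\gamma\le u\le t-\alpha$. Both sides vanish at $u=0$. Otherwise the left side is $-\sinh u/\sinh(2\alpha+u)$, and the bound reads
$$\frac1{\coth u+\coth2\alpha}\ \ge\ \frac1{1/u+1/(2\alpha\gamma)} .$$
Both denominators have the sign of $u$, so we need the first to be at most the second. The inequality $\coth v\le1/v+\max(v,0)/3$, valid for $v\ne0$, gives
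$$\coth u+\coth2\alpha\le\frac1u+\frac1{2\alpha}+\frac{t+\alpha}3\le\frac1u+\frac1{2\alpha}+\frac{2t^2}{3\alpha}=\frac1u+\frac1{2\alpha\gamma}.\qquad∎$$

**Lemma 3.** Let $z$ satisfy (3), and let $g$ be a complex measurable function with $|g|\le z$. There are explicit functions $g_w$, analytic in $w$ on a neighbourhood of the closed unit disc, such that
$$g_0=g,\qquad \mathbb E_\mu g_r=0,\qquad |g_w|\le1\ \text{ for }|w|\le1 .$$

*Proof.* Define the functions
$$m=\frac{(1-r^2)g}{1-r^2|g|^2},\qquad \varrho=\frac{r(1-|g|^2)}{1-r^2|g|^2}>0 .$$
For any complex $b$, expansion gives
$$|b-g|^2-r^2|1-\bar gb|^2=(1-r^2|g|^2)\big(|b-m|^2-\varrho^2\big). \tag{4}$$
Also,
$$|m|-\varrho=\frac{|g|-r}{1-r|g|}\le\frac{z-r}{1-rz},$$
so $|\mathbb E_\mu m|\le\mathbb E_\mu\varrho$ by (3).

The function $b=m-\varrho\,\mathbb E_\mu m/\mathbb E_\mu\varrho$ therefore has mean zero and satisfies $|b-m|\le\varrho$. By (4), $|b-g|\le r|1-\bar gb|$. In particular $\bar gb\ne1$, since $|g|<1$. Set
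$$v=\frac{b-g}{r(1-\bar gb)},\qquad g_w=\frac{g+vw}{1+\bar gvw}.$$
Then $|v|\le1$, $g_0=g$ and $g_r=b$. The map $\zeta\mapsto(g+\zeta)/(1+\bar g\zeta)$ preserves the closed unit disc, so $|g_w|\le1$ there. Finally, $g_w$ is analytic for $|w|<1/\sup z$. ∎

### C.2 The logistic rule

Choose $K'\in(k,K)$ with $\exp(-(K'-k)^{3/2}/(3\sqrt{K'}))\le\delta$. By Definition 2 there are weights $\lambda$ and witnesses $s_{iy}$ such that
$$\theta_i:=\sup_x(\lambda_0s_{i0}+\lambda_1s_{i1})\le1,\qquad\sum_i(1-\theta_i)\ge K'.$$
(If some $\theta_i$ exceeds $1$, replace that pair by the constant witnesses.) Both weights are positive because $K'>0$.

Put $t=\frac12\sqrt{1-k/K'}$. Apply Lemma 2 with $\alpha=t\lambda_y$ and $s=s_{iy}$ to obtain $r_y$ and $z_{iy}$. Define
$$W_y(\mathbf x)=r_y^{-(n-k)}\prod_iz_{iy}(x_i),\qquad h_y=\frac{W_{1-y}}{W_0+W_1},\qquad L=\tfrac12\log\frac{W_0}{W_1}.$$
The log-odds $2L$ of this rule are additive in the features. From the definitions,
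$$\frac1{\sqrt{W_0W_1}}=e^{-t(\gamma\sum_i(1-\theta_i)-k)}\prod_ie^{t\gamma(\lambda_0s_{i0}+\lambda_1s_{i1}-\theta_i)} .$$
Each factor of the product is at most $1$. The constant in front is at most $\delta$, because $\gamma\ge1-4t^2/3$ gives
$$t(\gamma K'-k)\ge t(K'-k)-\tfrac43K't^3=\frac{(K'-k)^{3/2}}{3\sqrt{K'}} .$$

Let $T$ have the hyperbolic secant distribution, whose characteristic function is $1/\cosh$. By the last two displays,
$$U=\frac{e^{\mathrm iTL}}{\delta\sqrt{W_0W_1}}$$
is a random unit product. (Constants of modulus at most $1$ are absorbed into the first factor.) Since $W_0+W_1=2\sqrt{W_0W_1}\cosh L$,
$$h_{1-y}=\tfrac\delta2\,W_y\;\mathbb EU. \tag{5}$$

### C.3 The maps $\mathsf S_y$

Given a unit product $\Phi$, draw a fresh $U$ and write $U\Phi=\prod_i\phi_i$ with $|\phi_i|\le1$. For each $i$, apply Lemma 3 to $g_i=z_{iy}\phi_i$, with $\mu=\mu_{iy}$ and $r=r_y$. Draw $w$ uniformly from the unit circle and set
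$$\mathsf S_y\Phi=B_{r_y}(w)^{-(n-k)}\prod_ig_{i,w}.$$
This is a unit product.

To prove (1), take $Q=\bigotimes_iQ_i\in\mathcal Q^k_y$ and condition on $U$. The function $\Gamma(w)=\prod_i\int g_{i,w}\,dQ_i$ is analytic near the closed unit disc. At least $n-k$ of its factors have $Q_i=\mu_{iy}$, and each of these vanishes at $w=r_y$. Hence $\Gamma/B_{r_y}^{\,n-k}$ is also analytic there. The mean value property gives
$$\mathbb E_w\int\mathsf S_y\Phi\,dQ=\frac{\Gamma(0)}{r_y^{\,n-k}}=\int W_y\,U\,\Phi\,dQ .$$
Averaging over $U$ and using (5) proves (1).

### C.4 The error rates

*Proof of Theorem 1(a).* Let $\Phi$ be the random product at the end of step 2. Its law does not depend on $\mathbf x$ or $\tilde Y$. Define the functions $D=\mathbb E\,\Phi$ and $D_y=\mathbb E\,\mathsf S_y\Phi$.

The number of heads is geometric. So $\Phi$ equals $1$ with probability $1-\delta$, and is otherwise distributed as a uniformly chosen $\mathsf S_y$ applied to a copy of $\Phi$. Thus
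$$D=1-\delta+\tfrac\delta2(D_0+D_1).$$
Using this and $h_0+h_1=1$, the probability that the algorithm outputs $1-y$ at $\mathbf x$ is
$$(1-\delta)h_{1-y}+\tfrac\delta2\big[1+\operatorname{Re}(h_{1-y}D_{1-y}-h_yD_y)\big]=\tfrac\delta2+\operatorname{Re}\big[h_{1-y}D-\tfrac\delta2D_y\big].$$
By (1), averaged over $\Phi$, the last bracket integrates to zero against every $Q\in\mathcal Q_y^k$. Both error rates are therefore $\delta/2$. Since $K_a\ge K$, the construction works with the same $\delta$ in both groups. ∎

## D Theorem 1(b): Impossibility beyond capacity

Work in a group with $K_a=K$.

**Lemma 4.** Let $k\ge K$ and $\beta>\beta_k$. There is a probability measure $\nu$ with the following property for both $y=0$ and $y=1$. If $F$ is bounded and $\int F\,dQ=0$ for all $Q\in\mathcal Q_y^k$, then $|\int F\,d\nu|\le\beta\|F\|_\infty$.

*Proof of Theorem 1(b).* Apply Lemma 4 to $F=f-c_y$, which has $\|F\|_\infty\le1$. Both $c_0$ and $c_1$ are within $\beta$ of $\int f\,d\nu$. Let $\beta\downarrow\beta_k$. Finally, $\max(c_0,1-c_1)\ge\frac12-\frac12(c_1-c_0)$. ∎

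*Proof of Lemma 4.* Let $\omega_i$ and $p_{iy}\le2$ be as in Appendix B, and fix $\eta\in(0,1)$.

*Step 1: choice of $\nu$.* Let $\mathcal K_y$ be the set of tuples $(s_i)_i$ in which $s_i$ is a witness for $\mu_{iy}$ bounded by $2\sqrt{2/\eta}$. In $\bigoplus_iL^2(\omega_i)$ this set is convex, closed and bounded, hence weakly compact. The convex hull $\mathcal K$ of $\mathcal K_0\cup\mathcal K_1$ is then weakly compact too.

The minimax theorem [16] allows sup and min to be exchanged for a separately continuous bilinear form on two convex sets, one of them compact. Let $q$ range over tuples of bounded probability densities. Then
$$\sup_q\min_{v\in\mathcal K}\sum_i\int v_iq_i\,d\omega_i=\min_{v\in\mathcal K}\sum_i\operatorname{ess\,sup}v_i\ \ge\ n-K .$$
The inequality is Definition 2, since witnesses may be set to zero on $\omega_i$-null sets.

Choose $q$ attaining at least $n-K-\eta$. Put $\nu_i=(1-\eta)q_i+\eta$, and let $\nu$ be the product of the measures $\nu_i\,d\omega_i$. Then
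$$\sum_i\Big(1-\int s_i\nu_i\,d\omega_i\Big)\le K+(n+1)\eta\qquad\text{for all }s\in\mathcal K_0\cup\mathcal K_1. \tag{6}$$

*Step 2: scalar interpolation.* Fix $r\in(0,1)$ and put $\tau=r^{-2}-1$. Write $\langle\cdot\rangle$ for the average over $|w|=1$. The function
$$\ell(w)=\frac{(1-r^2)w}{r(1-rw)}$$
has $\ell(0)=\langle\ell\rangle=0$, $\ell(r)=1$ and $\langle|\ell|^2\rangle=\tau$. For numbers $u>0$ and $v\ge0$, define
$$J_{u,v}(w)=\begin{cases}\big(\sqrt u+(\sqrt v-\sqrt u)\,\ell(w)\big)^2,&4v\ge u,\\[2pt] v\,(2-\ell(w))^2+(u-4v)B_r(w)/r,&4v<u.\end{cases}$$
Then $J_{u,v}(0)=u$ and $J_{u,v}(r)=v$.

In the first case, $\langle|J_{u,v}|\rangle=u+\tau(\sqrt u-\sqrt v)^2$. In the second, $1/r\le1+\tau/2$ gives
$$\langle|J_{u,v}|\rangle\le v(4+\tau)+\frac{u-4v}r\le u+\frac\tau2(u-2v).$$
With $s=\max(0,\,2\sqrt{v/u}-1)$, both bounds can be written as
$$\langle|J_{u,v}|\rangle\le u+\frac\tau2\Big[u(1-s)-2v\,\frac{1-s}{1+s}\Big]. \tag{7}$$

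*Step 3: joining $\nu$ to class $y$.* For $b_i\in(0,1]$, put $s_i=\max(0,\,2\sqrt{b_ip_{iy}/\nu_i}-1)$. The mean $\mathbb E_{\mu_{iy}}(1+s_i)^{-1}$ is continuous in $b_i$ and tends to $1$ as $b_i\to0$. At $b_i=1$ it is at most $\frac12\int\sqrt{p_{iy}\nu_i}\,d\omega_i\le\frac12$. Choose $b_i$ so that it equals $\frac12$. Since $\nu_i\ge\eta$, the tuple $(s_i)_i$ lies in $\mathcal K_y$.

Let $J_i(w,x)$ be $J_{u,v}(w)$ with $u=\nu_i(x)$ and $v=b_ip_{iy}(x)$. When (7) is integrated, its last term vanishes by the choice of $b_i$. Hence
$$\Big\langle\int|J_i|\,d\omega_i\Big\rangle\le1+\frac\tau2\Big(1-\int s_i\nu_i\,d\omega_i\Big). \tag{8}$$

*Step 4: the zero.* Define
$$\Gamma(w)=\int F(\mathbf x)\prod_iJ_i(w,x_i)\,d\omega_1\cdots d\omega_n .$$
This is analytic for $|w|<1/r$, and $\Gamma(0)=\int F\,d\nu$.

Write $J_i=b_ip_{iy}+(w-r)\tilde J_i$, where $\tilde J_i$ is analytic in $w$ and bounded in $x$, and expand the product. A term with at most $k$ factors $\tilde J_i$ is a complex linear combination of densities of laws in $\mathcal Q_y^k$, so it contributes zero. Thus $\Gamma$ vanishes to order at least $k+1$ at $r$.

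We may assume $\Gamma(0)\ne0$. Use subharmonicity of $\log|\Gamma/B_r^{k+1}|$, then concavity of the logarithm, and then (8) and (6):
$$\log\frac{|\Gamma(0)|}{r^{k+1}}\le\langle\log|\Gamma|\rangle\le\log\|F\|_\infty+\sum_i\log\Big\langle\int|J_i|\,d\omega_i\Big\rangle\le\log\|F\|_\infty+\frac\tau2\big(K+(n+1)\eta\big).$$

If $K>0$, take $r^2=K/(k+1)$ and write $r^2=1-x$. Then
$$r^{k+1}e^{\tau K/2}=\exp\Big(\frac{k+1}2\big[\log(1-x)+x\big]\Big)\le e^{-(k+1)x^2/4}=\beta_k .$$
If $K=0$, take any $r$ with $r^{k+1}\le\beta_k$. In both cases, a small enough $\eta$ proves the lemma. ∎

## E Theorem 2: Violation beyond capacity

We use two standard facts.

- *Bernstein's growth lemma.* A polynomial of degree $m$ bounded by $1$ on $[-\frac12,\frac12]$ is bounded by $5^m$ on the unit circle. Its coefficients therefore have modulus at most $5^m$.
- *Hypercontractivity* [17, Chapter 10]. For independent bits with success probabilities in $[\frac14,\frac34]$, every polynomial $q$ of degree at most $d$ satisfies $\|q\|_2\le M_1^d\|q\|_1$, where $M_1$ is an absolute constant.

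*Proof of Theorem 2.* By Proposition 2, $K=n(1-\sqrt{1-\Delta^2})$, so $n\Delta^2/2\le K\le n\Delta^2$.

Averaging a classifier over permutations of the features preserves its source rates and does not increase its worst-case violation. So we may assume it is symmetric. Fix a group and a class $y$, and let $\chi_i$ be $X_i$ standardized under $\mu_{iy}$. Its two values have opposite signs and moduli in $[1/\sqrt3,\sqrt3]$. Expand
$$f=\sum_jb_j\sum_{|I|=j}\prod_{i\in I}\chi_i .$$
Parseval's identity gives $\binom njb_j^2\le1$. Hence, for $j\ge1$,
$$\binom kj|b_j|\le\Big(\frac{ek}{\sqrt{jn}}\Big)^j. \tag{9}$$
For $|u|\le\frac12$, we can shift $k$ features so that each of their $\chi_i$ has mean $u$. This changes the rate by
$$\Pi_k(u)=\sum_{j=1}^k\binom kjb_ju^j .$$

*Upper bound.* Let $d=\lfloor K-2K^{1/3}\rfloor$. Since $2^{3/2}/3>\log2$, Theorem 1(a) with $\delta=\frac12$ gives a $d$-fair classifier with both error rates $\frac14$. For its symmetrization $\Pi_d\equiv0$, so $b_1=\dots=b_d=0$.

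For large $M$ we have $d+1\ge K/2\ge n\Delta^2/4$. By (9), a shift of $k$ features changes each rate by at most
$$\sum_{j>d}\binom kj|b_j|\,3^{j/2}\le2\Big(\frac{2\sqrt3\,ek}{n\Delta}\Big)^{d+1}.$$
The violation is at most twice this, which gives the upper bound.

*Lower bound.* Let $f$ have source error rates at most $\frac14$ and worst-case violation $\epsilon$. Put $d=\lceil K+5\sqrt K\rceil$ and $\sigma=k/\sqrt{dn}$. For large $M$ we have $d+1\le2K$. It follows that $2d\le k$, that $\beta_d\le e^{-25/8}<\frac1{20}$, and that $\sigma$ is within a factor $\sqrt2$ of $k/(n\Delta)$. In particular $\sigma\le\frac12$.

By Lemma 1, $|\Pi_k|\le2\epsilon$ on $[-\frac12,\frac12]$. By (9), the terms of degree above $2d$ contribute at most $\sum_{j>2d}\sigma^j\le\sigma^{2d}$ there. Bernstein's lemma, applied to the remaining terms, gives
$$\binom kj|b_j|\le25^d(2\epsilon+\sigma^{2d})\qquad(1\le j\le 2d).$$
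For $1\le j\le d$ we also have $\binom nj^{1/2}/\binom kj\le(\sqrt{enj}/k)^j\le(\sqrt e/\sigma)^d$. So the part $f_{\rm low}$ of $f$ with degrees $1,\dots,d$ satisfies
$$\|f_{\rm low}\|_2\le M_2^d(\epsilon\sigma^{-d}+\sigma^d)$$
for an absolute constant $M_2$.

Consider the functional $q\mapsto\mathbb E[qf_{\rm low}]$ on polynomials of degree at most $d$, equipped with the $L^1$ norm. By hypercontractivity, its norm is at most
$$\xi:=(M_1M_2)^d(\epsilon\sigma^{-d}+\sigma^d).$$
By Hahn–Banach there is a function $g_y$ with $\|g_y\|_\infty\le\xi$ whose part of degree at most $d$ is $f_{\rm low}$.

Let $c_y$ now denote the source rate of $f$ in class $y$ of the fixed group. Every monomial of $F=f-c_y-g_y$ has degree above $d$, so $F$ integrates to zero against every law in $\mathcal Q_y^d$. Lemma 4 gives one $\nu$ such that, for both $y$,
$$\Big|\int f\,d\nu-c_y\Big|\le\xi+\frac{1+\xi}{20}.$$
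Since $c_1-c_0\ge\frac12$, this forces $\xi\ge\frac16$. For large $M$ we have $(M_1M_2\sigma)^d\le\frac1{12}$, and therefore
$$\epsilon\ge\frac1{12}\Big(\frac{\sigma}{M_1M_2}\Big)^d\ge\Big(\frac{k}{Mn\Delta}\Big)^{K+6\sqrt K}.\qquad∎$$
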